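\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{The two-variable zeta function of\\ a curve with many points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, over a fixed finite field $\F_q$, the normalized two-variable
zeta function of a curve tends to a $q$-beta function as the number $N$ of
rational points tends to infinity. We obtain a Brill-Noether type asymptotic
formula for the number of divisor classes of degree $d$ and dimension at
least $r+1$ on such a curve of genus $g$, for fixed $r$ and for $g-d$ up to
a small constant multiple of $N$. When $N/\log g \to \infty$, we show for each
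fixed $u \neq q$ in $(0,q^2)$ that the zeta function eventually has no zeros
on its critical circle. And we find the same limit for long formally
self-dual codes of distance at least two that satisfy the Riemann hypothesis,
provided that $q \geq 7$.
\end{abstract}

\section{Introduction} \label{sec:int}

Pellikaan \cite{Pel} attached to a curve over $\F_q$ a zeta function
\[
Z(T,u)=\frac{P(T,u)}{(1-T)(1-uT)}
\]
that counts divisor classes by degree and by dimension, and that becomes the
Hasse-Weil zeta function at $u=q$. Duursma \cite{Duu2} found its counterpart
for a linear code in the normalized rank-generating polynomial. The curves of
interest in coding theory have many points over a fixed field. For such curves
the asymptotic behaviour of $Z(T,q)$ was described by Tsfasman and
Vl\u{a}du\c{t} \cite{TsfVla}. Much less is known about the second variable.
The polynomial $P(T,u)$ is irreducible \cite{Nau}. It is determined by
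$P(T,q)$ for hyperelliptic curves \cite{Pel}, but not in general
\cite[Remark 3.10]{BRR}.

We show that $P(T,u)$ has a limit that depends only on $q$. Let $q$ be fixed,
and take any sequence of curves for which the number $N$ of rational points
tends to infinity. With $g$ the genus and $h$ the class number,
\begin{equation} \label{eq:main}
\frac{P(T,u)}{h\,T^g} ~\longrightarrow~
\prod_{i \geq 1}
\frac{(1-q^{-i})(1-u\,q^{-i})}{(1-uT\,q^{-i})(1-T^{-1}q^{-i})}
\end{equation}
for $|uT|<q$, $|T|>1/q$ and $|u|<q$. The last condition can be dropped when
$N/\log g \to \infty$, in particular for every family with $N/g$ bounded away
from zero (Theorem \ref{thm:limit}). In that case, for fixed $0<u<q^2$ with
$u \neq q$, there are eventually no zeros on the circle $|T|=u^{-1/2}$. For
$u=q$ all zeros lie on it.

In terms of coefficients, the dimension of a random divisor class is
distributed as the corank of a large random matrix over $\F_q$, with an error
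that is smaller than any power of $1/N$ (Theorem \ref{thm:BN}). Thus the
proportion of nonspecial classes of degree $g-1$ tends to
$\prod_{i \geq 1}(1-q^{-i})$, which is $0.2887\ldots$ for $q=2$. These classes
are studied in \cite{BalLeB}, \cite{BRR}, \cite{BalKou}. The general lower
bound $1-(\sqrt q-1)^{-2}$ of \cite{BRR} for their proportion is positive only
for $q \geq 5$.

We also count classes that are exponentially rare. Let $W^r_d$ be the variety
of classes $[D]$ of degree $d$ with $l(D) \geq r+1$. On a general complex curve
it has codimension $(r+1)(g-d+r)$ when this number is between $0$ and $g$
\cite{GriHar}. We prove, for fixed $q$ and $r$ and without any assumption that
the curve is general, that
\begin{equation} \label{eq:BN}
\# W^r_d(\F_q) ~\sim~
\frac{h \; q^{-(r+1)(g-d+r)}}{(1-q^{-1})(1-q^{-2}) \cdots (1-q^{-r-1})}
\end{equation}
when $g-d \to \infty$ with $g-d+r \leq c(q,r)\,N$ (Theorem \ref{thm:BN}). For
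asymptotically good curves this range of degrees is linear in the genus. As a
function of $N$ it is best possible up to the constant
(Proposition \ref{prop:gon}). We know of no earlier asymptotic formula of this
kind, for $r \geq 1$, on asymptotically good curves.

The proofs go through codes. The Hasse-Weil zeta function gives only the mean
value of $q^{l(D)}$. But this is enough to control the words and the dual
words of most geometric Goppa codes of small rate (Lemma \ref{lem:goppa}). For
such a code the normalized binomial moments of the subcodes have small finite
differences, and they can be extrapolated from the range where they are known
(Lemma \ref{lem:diff}). This determines the low order coefficients of the
rank-generating polynomial up to a small error (Theorem \ref{thm:code}). The
argument applies as well to long codes whose central binomial moments tend to
those of random codes (Theorem \ref{thm:long}). For formally self-dual codes
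of distance at least two and $q \geq 7$, this condition follows from the
Riemann hypothesis (Proposition \ref{prop:RH}).

Averaging Goppa codes over divisor classes is a known device, see \cite{Duu1}.
The passage from a mean value and invariance under a torus to a full
distribution has a precedent in the work of Einsiedler, Lindenstrauss, Michel
and Venkatesh on cubic fields \cite{ELMV}, where it rests on measure rigidity.
Shende and Tsimerman \cite{SheTsi} count points on theta loci of hyperelliptic
curves by cohomological methods. Neither method is used here.

\section{Two-variable zeta functions and the $q$-beta function}
\label{sec:zeta}

Throughout, $q$ is fixed. Implied constants and the positive constants
$c,c_1,c_2,\kappa,N_0$ depend only on $q$, unless a further dependence is
indicated. A curve $X$ is smooth, projective and geometrically irreducible
over $\F_q$, with canonical divisor $K$. It has $h$ divisor classes in each
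degree, and
\[
Z(T,u) = \sum_{[D]} \frac{u^{l(D)}-1}{u-1}\, T^{\deg D}.
\]

\begin{defi}
For $a,b \geq 0$, consider the $h$ classes of degree $g-1+a-b$. Let $p(a,b)$
be the proportion with $l(D)=a$, and hence $l(K-D)=b$. Let
\[
w(a,b) = \sum_{i \geq 0} p(a+i,b+i)
\]
be the proportion with $l(D) \geq a$.
\end{defi}

Both $p$ and $w$ are symmetric in $a$ and $b$, and $p$ has sum $1$ on each
diagonal $a-b=j$. We have $\#W^r_d(\F_q) = h\,w(r+1,g-d+r)$ for $d \leq g+r$.
The series $W(x,y)=\sum p(a,b)x^ay^b$ is the zeta function of van der Geer and
Schoof \cite{GeeSch}, divided by $h$. With
\[
x=uT, \qquad y=T^{-1},
\]
Deninger's relation \cite{Den}, in the form \cite[(1)]{Duu2}, is
$(u-1)T^{1-g}Z(T,u)=hW(x,y)$. The coefficient of $x^ay^b$ in $W/(1-xy)$ is
$1-w(a+1,b+1)$. Therefore
\begin{align}
\frac{P(T,u)}{hT^g} &= \frac{(1-x)(1-y)}{1-xy}\,W(x,y) \nonumber \\
&= 1-(1-x)(1-y)\sum_{a,b \geq 1} w(a,b)\,x^{a-1}y^{b-1}. \label{eq:Pw}
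\end{align}
The last sum is finite, by Clifford's theorem.

Let $C$ be a linear code of length $n$ and dimension $m$. For a set $A$ of
columns of a generating matrix, let $C(A)$ be the subcode of words that vanish
on $A$. Its dimension is the corank of $A$. In the normalized rank-generating
polynomial $W_n(x,y)$ of \cite{Duu2}, the coefficient of $x^ay^b$ is the
proportion of sets $A$ of size $m-a+b$ with $\dim C(A)=a$.

To describe the limit, put $\eta_a=\prod_{i=1}^a(1-q^{-i})$, so that
$1 \geq \eta_a \geq \eta_\infty > 1/4$, and
\[
\pi(a,b) = \frac{\eta_\infty}{\eta_a\eta_b}\,q^{-ab}, \qquad
\omega(a,b) = \sum_{i \geq 0}\pi(a+i,b+i).
\]
The number $\pi(a,b)$ is the limiting probability that a random matrix of size
$(k+a)\times(k+b)$ over $\F_q$ has rank $k$. It has sum $1$ on each diagonal
(the Durfee rectangle identity), and $q^{ab}\omega(a,b)$ lies between two
positive constants. Summing over $b$ with Euler's identity and then over $a$
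with the $q$-binomial theorem \cite[Chapter 2]{And} gives, for $|x|,|y|<1$,
\begin{equation} \label{eq:beta}
\sum_{a,b \geq 0}\pi(a,b)\,x^ay^b
= \eta_\infty \prod_{i \geq 0}\frac{1-xy\,q^{-i}}{(1-x\,q^{-i})(1-y\,q^{-i})}.
\end{equation}
Up to the factor $1-1/q$, this is the $q$-beta function with base $1/q$. The
factor with $i=0$ is the function $W$ of the projective line. What remains is
the right hand side of (\ref{eq:main}).

\section{Rank-generating polynomials of balanced codes} \label{sec:codes}

\begin{defi} \label{def:bal}
Let $R \geq 1$ and $\varepsilon=q^{-2R-15}$. A linear code of length $n$ and
dimension $m$, with $2R \leq m \leq \varepsilon^2n/2$, is \emph{$R$-balanced}
if
\begin{itemize}
\item[(B1)] in each nonzero word, the proportion of zeros is within
$\varepsilon$ of $1/q$;
\item[(B2)] for each $i$, at most a proportion $q^{i-m/2}$ of the sets of $i$
columns is dependent.
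\end{itemize}
\end{defi}

Condition (B2) is empty for $i \geq m/2$. Let
$\gb{m}{r}=q^{r(m-r)}\eta_m/(\eta_r\eta_{m-r})$ be the number of subspaces of
dimension $r$ in $\F_q^m$, with $\gb{m}{r}=0$ for $r>m$. Let $B_r(t)$ be the
number of $r$-dimensional subcodes of $C(A)$, averaged over all $A$ of
size $t$.

\begin{lem} \label{lem:diff}
For an $R$-balanced code, and for $r \leq R$ and $t \leq 2m$,
\[
B_r(t) = \gb{m}{r}\,q^{-rt}\,f(t), \qquad \text{with} \quad
|f(t)-1| \leq 2q^{-m/8}.
\]
\end{lem}

\begin{proof}
We may assume $r \geq 1$. For a subcode $U$ of dimension $r$ and a coordinate
$j$, let $\xi_j=q^r-1$ if $U$ vanishes at $j$, and $\xi_j=-1$ otherwise. Then
$f(t)$ is the average of $\prod_{j \in A}(1+\xi_j)$ over all $U$ and all $A$ of
size $t$. Let $\delta_k$ be the average of $\prod_{j \in A}\xi_j$ over all $U$
and all $A$ of size $k$. Then $\delta_0=f(0)=1$ and, for $k \geq 1$,
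\begin{equation} \label{eq:newton}
f(t)=\sum_{i=0}^t\binom{t}{i}\delta_i, \qquad
\delta_k=\sum_{i=1}^k(-1)^{k-i}\binom{k}{i}\bigl(f(i)-1\bigr).
\end{equation}
We estimate $\delta_k$ in two ways, for $1 \leq k \leq 2m$.

The first estimate uses (B2). For a fixed independent set $A$ of size
$i \geq 1$, the average of $\prod_{j \in A}(1+\xi_j)$ over $U$ is
$q^{ri}\gb{m-i}{r}/\gb{m}{r}$. This is zero for $r+i>m$, and otherwise it is
\[
\prod_{l=0}^{r-1}\frac{1-q^{l+i-m}}{1-q^{l-m}}.
\]
In both cases it lies between $1-q^{r+i-m}$ and $1$. For a dependent set the
average lies between $0$ and $q^{ri}$. Hence
$|f(i)-1| \leq 2q^{(r+1)i-m/2}$, and by (\ref{eq:newton})
\begin{equation} \label{eq:d1}
|\delta_k| \leq 2q^{-m/2}\,(2q^{r+1})^k.
\end{equation}

The second estimate uses (B1). Suppose that $U$ vanishes at $z$ coordinates.
Counting the zeros in all words of $U$ gives, for some
$|\theta| \leq \varepsilon$,
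\[
q^rz+q^{r-1}(n-z) = n+(q^r-1)(1/q+\theta)\,n.
\]
It follows that $|z/n-q^{-r}| \leq 2\varepsilon$, or
$|\sum_j\xi_j| \leq 2\varepsilon q^rn$. Also $\sum_j\xi_j^2 \leq q^{2r}n$. For
complex $\zeta$ we have
$|1+\zeta\xi_j|^2 \leq \exp(2\xi_j\operatorname{Re}\zeta+|\zeta|^2\xi_j^2)$.
On the circle $|\zeta|=k/(3\varepsilon q^rn)$, and since
$k \leq \varepsilon^2n$, this gives
\[
\Bigl|\prod_{j=1}^n(1+\zeta\xi_j)\Bigr|
\leq \exp\Bigl(\frac{2k}{3}+\frac{k^2}{18\varepsilon^2n}\Bigr) \leq e^k.
\]
By Cauchy's inequality the coefficient of $\zeta^k$ is at most
$(3e\varepsilon q^rn/k)^k$ in absolute value. (For bounds of this type on
elementary symmetric functions see \cite{GopYeh}.) We divide by
$\binom nk \geq (n/k)^k$ and average over $U$, to find
\begin{equation} \label{eq:d2}
|\delta_k| \leq (9\varepsilon q^r)^k.
\end{equation}

Now $18\varepsilon q^{2r+1} \leq 18 \cdot 2^{-14} < 30^{-2}$. The geometric
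mean of (\ref{eq:d1}) and (\ref{eq:d2}) therefore gives
$|\delta_k| \leq 2q^{-m/4}30^{-k}$. With (\ref{eq:newton}),
\[
|f(t)-1| \leq 2q^{-m/4}(31/30)^{2m} \leq 2q^{-m/8}. \qedhere
\]
\end{proof}

The distribution of the corank is recovered from these moments by inversion on
the lattice of subspaces. Moments are used for the same purpose in arithmetic
statistics, for example in \cite{Hea}.

\begin{thm} \label{thm:code}
Let $a \geq 0$ and $s \geq 1$, and let $C$ be an $(a+s)$-balanced code of
dimension $m$. For $0 \leq b \leq m$, the coefficient of $x^ay^b$ in
$W_n(x,y)$ is
\[
\pi(a,b)\left(1+O\bigl(q^{-s(b+s/2)}+q^{-m/8}\bigr)\right).
\]
\end{thm}

\begin{proof}
For $v \geq 1$, the relation $\gb{v}{i}=q^i\gb{v-1}{i}+\gb{v-1}{i-1}$ gives
\[
\sum_{i=0}^{s-1}(-1)^iq^{\binom i2}\gb{v}{i}
=(-1)^{s-1}q^{\binom s2}\gb{v-1}{s-1},
\]
which is at most $q^{\binom s2}\gb{v}{s}$ in absolute value. For $v=0$ the sum
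is $1$. Let $Y=\dim C(A)$. If $Y \geq a$, we take $v=Y-a$, multiply by
$\gb{Y}{a}$, and use $\gb{Y}{a}\gb{Y-a}{i}=\gb{a+i}{a}\gb{Y}{a+i}$. Sets with
$Y<a$ contribute to none of the resulting terms. Averaging over all $A$ of size
$t=m-a+b$ shows that the required coefficient differs by at most $M_s$ from
$\sum_{i<s}(-1)^iM_i$, where
\[
M_i=q^{\binom i2}\gb{a+i}{a}B_{a+i}(t).
\]
For $i \leq s$ we have $a+i \leq m/2$, and Lemma \ref{lem:diff} gives
\[
M_i=\frac{q^{-ab}}{\eta_a}\cdot\frac{q^{-bi-i(i+1)/2}}{\eta_i}
\left(1+O(q^{-m/8})\right).
\]
The claim now follows from Euler's identity
\[
\sum_{i \geq 0}(-1)^i\frac{q^{-bi-i(i+1)/2}}{\eta_i}
=\frac{\eta_\infty}{\eta_b}. \qedhere
\]
\end{proof}

\section{Effective divisors and geometric Goppa codes} \label{sec:goppa}

Let $E_d$ be the number of effective divisors of degree $d$, so that
\[
Z(T)=\sum_d E_dT^d=\frac{P(T)}{(1-T)(1-qT)}, \qquad h=q^gP(1/q).
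\]
By Weil's theorem the $2g$ reciprocal zeros $\alpha$ of $P(T)$ have absolute
value $\sqrt q$. The next lemma is a uniform version, with error term, of
estimates for $\log E_d$ in \cite{TsfVla}.

\begin{lem} \label{lem:mean}
There is a constant $0<\kappa<1$ such that, for all curves of genus
$g \geq 1$,
\begin{align}
E_d &= \frac{h\,q^{d+1-g}}{q-1}\left(1+O(e^{-\kappa g})\right)
&&\text{for } d \geq (1-\kappa)g, \label{eq:E1} \\
E_{g-b} &= O(h\,b\,q^{-b}) &&\text{for } b \geq 1. \label{eq:E2}
\end{align}
\end{lem}

\begin{proof}
Let $v=q^{-1/4}$ and $\rho=v^3$. Moving the contour past the pole at $1/q$,
\begin{equation} \label{eq:res}
E_d=\frac{P(1/q)\,q^{d+1}}{q-1}
+\frac{1}{2\pi i}\oint_{|T|=\rho}Z(T)\,\frac{dT}{T^{d+1}}.
\end{equation}
Let $N_\nu=\#X(\F_{q^\nu})$. From $N_\nu \geq 0$ and the Weil bound,
\[
q^\nu+1-N_\nu \leq \min(2q^\nu,\,2gq^{\nu/2}) \leq 2g^{2/3}q^{2\nu/3}.
\]
Thus, for $|T|=\rho$,
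\[
\log\frac{|P(T)|}{P(\rho)}
=\sum_{\nu \geq 1}(q^\nu+1-N_\nu)\,\frac{\rho^\nu-\operatorname{Re}T^\nu}{\nu}
\leq 4g^{2/3}\sum_{\nu \geq 1}q^{-\nu/12}.
\]
For $|z|<1$ we have $\operatorname{Re}\,(1-z)^{-1} \geq (1+|z|)^{-1}$. This
shows that $|1-\alpha t|/(1+\sqrt q\,t)$ is nonincreasing for
$0 \leq t<q^{-1/2}$. Hence
\[
P(\rho)\rho^{-g}
\leq P(1/q)\Bigl(\frac{1+v}{1+v^2}\Bigr)^{2g}\rho^{-g}=h\,\theta^g,
\qquad \theta=\frac{v(1+v)^2}{(1+v^2)^2}.
\]
Here $\theta<1$, because $1+v^2-v^{1/2}(1+v)=(1-v^{1/2})(1-v^{3/2})>0$. The
second term in (\ref{eq:res}), divided by the first, is at most
$\exp(O(g^{2/3}))\,\theta^gq^{(g-d)/4}$ in absolute value. This proves
(\ref{eq:E1}) for small $\kappa$.

It also proves (\ref{eq:E2}) for $b \leq \kappa g$, and the case $b>g$ is
trivial. For $\kappa g<b \leq g$, let $t=(1-1/(2g))/q$. Since $P'/P=O(g)$ on
$[0,1/q]$, we have $P(t)=O(P(1/q))$ and $Z(t)=O(ghq^{-g})$. Then
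$E_{g-b} \leq Z(t)\,t^{b-g}=O(ghq^{-b})$, and $g<b/\kappa$.
\end{proof}

From here on we may assume that $N$ is large. The Weil bound then gives
$g \geq N/(3\sqrt q)$. For an effective divisor $D$, let $z(D)$ be the number
of rational points in its support.

\begin{lem} \label{lem:conc}
There is a constant $c_1$ such that, for $d \geq g$ and $0<\varepsilon<1$, the
proportion of effective divisors of degree $d$ with $|z(D)/N-1/q|>\varepsilon$
is $O(\exp(-c_1\varepsilon^2N))$.
\end{lem}

\begin{proof}
Let $k$ be the largest even integer with $k \leq c_1\varepsilon^2N$. We may
assume $k>0$. We take $c_1 \leq e^{-2}$ so small that $k \leq \kappa g$ and
$(k/2)\log(4N/k) \leq \kappa g$. By (\ref{eq:E1}), the proportion of divisors
that contain $i \leq k$ given rational points is
\[
E_{d-i}/E_d=q^{-i}+O(e^{-\kappa g}).
\]
Expand $(z(D)/N-1/q)^k$ in the indicator functions of the points. The absolute
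values of the coefficients have sum at most $2^k$. So the mean differs by
$O(2^ke^{-\kappa g})$ from its value for independent indicators with mean
$1/q$. That value is at most $(k/N)^{k/2}$, by symmetrization and Khintchine's
inequality. And $2^ke^{-\kappa g} \leq (k/N)^{k/2}$ by the choice of $c_1$.
Markov's inequality now bounds the proportion by
$O((k/\varepsilon^2N)^{k/2})=O(e^{-k})$.
\end{proof}

For a divisor $G$, the geometric Goppa code $C_G$ of length $N$ is the image of
$L(G)$ under $f \mapsto \bigl((t_Q^{\,v_Q(G)}f)(Q)\bigr)_Q$, where $Q$ runs
over the rational points and $t_Q$ is a local parameter at $Q$. The word of a
function $f \neq 0$ vanishes at $Q$ if and only if $Q$ is in the support of
$G+(f)$. When the map is injective, $C_G(A) \cong L(G-A)$. Here we identify a
set of points with its sum.

\begin{lem} \label{lem:goppa}
There are constants $c_2$ and $N_0$ with the following property. Let
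$R \geq 1$, $N \geq N_0q^{5R}$, $\varepsilon=q^{-2R-15}$ and
$m=\lfloor c_2\varepsilon^2N\rfloor$. Then, for all but a proportion
$O(mq^{-m/2})$ of the classes $[G]$ of degree $g-1+m$, we have $l(G)=m$ and
the code $C_G$ is $R$-balanced of dimension $m$.
\end{lem}

\begin{proof}
We choose $c_2 \leq 1/2$ so small that $2m \leq \kappa g$ and
$q^{2m} \leq \exp(c_1\varepsilon^2N)$, and then $N_0$ so large that
$m \geq 2R$. There are $O(hq^m)$ effective divisors of degree $g-1+m$. By
Lemma \ref{lem:conc}, only $O(hq^{-m})$ of them have
$|z(D)/N-1/q|>\varepsilon$. We discard their classes. For the other classes
the evaluation map is injective and (B1) holds.

Let $A$ be a set of $i \leq m/2$ rational points. By the Riemann-Roch theorem,
$l(G-A)=m-i$ unless the class of $K-G+A$ is effective. By (\ref{eq:E1}) the
latter happens for at most $E_{g-1-m+i}=O(hq^{i-m})$ classes $[G]$. The case
$i=0$ shows that $l(G)=m$ with $O(hq^{-m})$ exceptions. When $l(G)=m$ and
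evaluation is injective, $A$ is dependent if and only if $l(G-A)>m-i$. We
average over $A$ and apply Markov's inequality. For each $i \leq m/2$,
condition (B2) fails for $O(hq^{-m/2})$ of the remaining classes.
\end{proof}

\section{A Brill-Noether type theorem for curves with many points}
\label{sec:BN}

Subtracting a rational point lowers the dimension by at most one. With
(\ref{eq:E2}) this gives, for a curve with $N \geq 1$,
\begin{equation} \label{eq:mono}
w(a+1,b) \leq w(a,b) \leq w(1,b) = O(b\,q^{-b}), \qquad a,b \geq 1.
\end{equation}

\begin{thm} \label{thm:p}
There is a constant $c>0$ such that, for every curve over $\F_q$ with $N$
rational points and for all integers $a,b \geq 0$ and $s \geq 1$,
\[
p(a,b)=\pi(a,b)\left(1+O\bigl(q^{-s(b+s/2)}\bigr)\right)
+O\left(\exp\bigl(-cN/q^{5(a+s)}\bigr)\right).
\]
\end{thm}

\begin{proof}
Let $R=a+s$. For $N<N_0q^{5R}$ the last term is bounded below and there is
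nothing to prove. Otherwise let $m$ be as in Lemma \ref{lem:goppa}. For small
$c$, the last term absorbs an error $O(q^{-m/8})$.

Let $b \leq m$, and let $A$ be a set of $m-a+b$ rational points. As $[G]$ runs
through the classes of degree $g-1+m$, the class $[G-A]$ runs through those of
degree $g-1+a-b$. So $p(a,b)$ is the average over $[G]$ of the proportion of
sets $A$ with $l(G-A)=a$. For the classes that are not exceptional in
Lemma \ref{lem:goppa}, this proportion is the coefficient of $x^ay^b$ in the
polynomial $W_n$ of $C_G$. Theorem \ref{thm:code} gives the claim.

Let $b>m$. For $a \geq 1$, both $p(a,b)$ and $\pi(a,b)$ are $O(bq^{-b})$, by
(\ref{eq:mono}). For $a=0$, the same holds for $1-p(0,b)=w(1,b+1)$ and for
$1-\pi(0,b)$. And $bq^{-b}=O(q^{-m/8})$.
\end{proof}

\begin{thm} \label{thm:BN}
{\rm (1)} There is a constant $c>0$ such that, for every curve over $\F_q$
with $N \geq 1$ rational points and for every integer $j$,
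\[
\sum_{a-b=j}|p(a,b)-\pi(a,b)|=O\left(\exp(-c\log^2N)\right).
\]
{\rm (2)} For each $a \geq 1$ there is a constant $c(q,a)>0$ such that, as
$N \to \infty$,
\[
w(a,b)=\omega(a,b)\,(1+o(1)),
\]
uniformly in the curve and in $0 \leq b \leq c(q,a)N$.
\end{thm}

\begin{proof}
(1) By symmetry we may take $j \leq 0$. Let $s=\lfloor(\log_qN)/20\rfloor$,
with $N$ large. For $a \leq s$ we have $q^{5(a+s)} \leq \sqrt N$. By
Theorem \ref{thm:p} these terms contribute
$\Delta=O(q^{-s^2/2}+se^{-c\sqrt N})$. The sum of $\pi(a,b)$ over $a>s$ is
$O(q^{-s^2})$. Since $p$ and $\pi$ both have sum $1$, the sum of $p(a,b)$ over
$a>s$ is at most $\Delta+O(q^{-s^2})$.

(2) We need an error $o(q^{-ab})$. For $b \leq \log N$ this follows from (1).
For $b>\log N \geq a$ we write
\[
w(a,b)=1-\sum_{i=1}^ap(a-i,b-i),
\]
and similarly for $\omega$. Theorem \ref{thm:p} with $s=a+1$ gives
\[
q^{ab}\,|w(a,b)-\omega(a,b)|
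=O_a\left(q^{-b}+q^{ab}\exp(-cN/q^{10a})\right).
\]
This tends to zero for $b \leq cN/(2aq^{10a}\log q)$.
\end{proof}

For $b \to \infty$ we have $\omega(a,b) \sim q^{-ab}/\eta_a$. With $a=r+1$ and
$b=g-d+r$ we obtain (\ref{eq:BN}). As an example for bounded $b$, on a curve
over $\F_2$ with many points the classes of degree $g-1$ have dimension
$0,1,2,3$ in proportions close to
\[
0.2888, \quad 0.5776, \quad 0.1284, \quad 0.0052.
\]
A pencil of small degree shows the limits of the theorem.

\begin{prop} \label{prop:gon}
{\rm (1)} If $p(a,b) \to \pi(a,b)$ for all $a,b$ along a sequence of curves,
then the gonality tends to infinity. \\
{\rm (2)} Part {\rm (2)} of Theorem \ref{thm:BN} does not hold with
$c(q,1)=c(q,2)=3/(q+1)$.
\end{prop}

\begin{proof}
Let $\Gamma$ be a fibre of a map of degree $\gamma$ to the projective line.
Then $l(D+k\Gamma) \geq k+1$ for every effective $D$, so that
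\[
w(k+1,b) \geq w(1,b+k\gamma-k).
\]
If the same $\gamma$ occurs infinitely often in (1), the choice $b=k+1$ gives
$q^{-k\gamma-1}=O(q^{-(k+1)^2})$ for all $k$, which is false.

For each $\gamma$ there is a cover of degree $\gamma$ with $N=(q+1)\gamma$. To
find one, use weak approximation to choose a monic polynomial of degree
$\gamma$ over $\F_q(t)$ that splits into distinct linear factors over the
completion at each rational place, and that is Eisenstein at some other place.
For these curves, with $k=1$ and $b=2\gamma$, the range in (2) would give
$q^{-3\gamma}=O(q^{-4\gamma})$ as $\gamma \to \infty$.
\end{proof}

So the condition $N \to \infty$ cannot be replaced by $g \to \infty$. We do not
know whether it is enough that the gonality tends to infinity.

\section{The limit zeta function and its zeros} \label{sec:limit}

To sum the series (\ref{eq:Pw}) on a large domain we need a bound for $w(a,b)$
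in which both $a$ and $b$ appear.

\begin{lem} \label{lem:tail}
For a curve with $g,N \geq 1$, and for $1 \leq a \leq b$,
\[
w(a,b)=O(g^2\,b\,q^{-a-b}).
\]
\end{lem}

\begin{proof}
Let $\nu=a-1$, $\sigma=w(a,b)$ and $\sigma'=w(1,b)$. If $q^{\nu/2}<4g$, the
claim follows from (\ref{eq:mono}). It also does if $\sigma'>1/2$, since then
$b$ is bounded. Assume that neither holds. Then $N_\nu \geq q^\nu/2$.

We use a rational point to identify the classes of each degree with the group
of classes of degree zero. For $Q \in X(\F_{q^\nu})$, let $D_Q$ be the sum of
its $\nu$ Frobenius conjugates, an effective divisor of degree $\nu$. The
$L$-function of a nontrivial character $\chi$ of the group is a polynomial of
degree $2g-2$ with reciprocal zeros of absolute value $\sqrt q$ (Weil, see
\cite[Chapter 9]{Ros}). Hence
\[
\frac{1}{N_\nu}\Bigl|\sum_Q\chi(D_Q)\Bigr|
\leq \frac{(2g-2)q^{\nu/2}}{N_\nu} \leq \lambda, \qquad
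\lambda=4gq^{-\nu/2}.
\]
Let $S$ and $S'$ be the sets of classes counted by $\sigma$ and $\sigma'$. For
$[D] \in S$ and any $Q$ we have $[D-D_Q] \in S'$. So $\sigma$ is the average
of $1_S(D)1_{S'}(D-D_Q)$ over $[D]$ and $Q$. Expanding in characters and using
the Cauchy-Schwarz inequality and Parseval's identity,
\[
\sigma \leq \sigma\sigma'+\lambda\sqrt{\sigma\sigma'}.
\]
Thus $\sigma \leq 4\lambda^2\sigma'$, and (\ref{eq:mono}) completes the proof.
\end{proof}

\begin{thm} \label{thm:limit}
For a sequence of curves over $\F_q$ with $N \to \infty$, and with $x=uT$ and
$y=T^{-1}$,
\[
\frac{P(T,u)}{hT^g} ~\longrightarrow~
\prod_{i \geq 1}\frac{(1-q^{-i})(1-xy\,q^{-i})}{(1-x\,q^{-i})(1-y\,q^{-i})},
\]
uniformly on compact subsets of the domain $|x|,|y|,|xy|<q$. If moreover
$N/\log g \to \infty$, the convergence is uniform on compact subsets of the
bidisc $|x|,|y|<q$.
\end{thm}

\begin{proof}
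By (\ref{eq:beta}), the product equals the right hand side of (\ref{eq:Pw})
with $\omega$ in place of $w$. This holds for $|x|,|y|<1$, and then on the
bidisc because $\omega(a,b)=O(q^{-a-b})$ for $a,b \geq 1$. By
Theorem \ref{thm:BN}, $w(a,b) \to \omega(a,b)$ for each $a$ and $b$. It remains
to bound the tails, and by symmetry we may take $1 \leq a \leq b$.

The series $\sum_{a \leq b}b\,q^{-b}|x|^a|y|^b$ converges for $|y|,|xy|<q$.
With (\ref{eq:mono}) this proves the first claim.

For the second claim let $|x|,|y| \leq q^{1-\delta}$, with $0<\delta<1$. By
Lemma \ref{lem:tail}, the terms with $a+b>(3/\delta)\log_qg$ have a sum that
tends to zero. The other terms eventually have $b \leq c(q,2)N$. For these,
(\ref{eq:mono}) and Theorem \ref{thm:BN} give
\[
w(1,b)=O(b\,q^{-b}), \qquad w(a,b) \leq w(2,b)=O(q^{-2b}) \quad (a \geq 2).
\]
In both cases $w(a,b)=O(b\,q^{-a-b})$, and dominated convergence applies.
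\end{proof}

No larger bidisc around the origin is possible, since the limit has poles along
$x=q$ and $y=q$. Inside the bidisc the limit vanishes only for $xy=q$. For real
$u>0$, the functional equation $T \mapsto 1/(uT)$ has critical circle
$|T|=u^{-1/2}$, and on this circle $|x|=|y|=\sqrt u$. So for fixed $0<u<q$ and
large $N$, the polynomial $P(T,u)$ has no zeros on the critical circle. If
$N/\log g \to \infty$, the same holds for fixed $q<u<q^2$.

\section{Long codes and the Riemann hypothesis} \label{sec:long}

Let $C$ be a code of length $n$, dimension $k$ and minimum distance $d$, with
$A_i$ words of weight $i$. Let $g=n+1-k-d$, and let
$Z(T)=P(T)/((1-T)(1-qT))$ be its zeta function \cite{Duu1}, \cite{Duu2}. The
average number of nonzero words that vanish on $k-j$ coordinates is
\[
\beta_j=\sum_{i \geq d}\frac{A_i}{\binom ni}\binom{n-k+j}{i}
=(q-1)\,[T^{g-1+j}]\,Z(T).
\]
For long random codes its expected value is close to $q^j$.

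\begin{thm} \label{thm:long}
Consider a sequence of codes over $\F_q$ with $k \to \infty$ and
$n-k \to \infty$. If $\beta_j \to q^j$ for each $j \geq 0$, then $W_n(x,y)$
tends coefficientwise to the series {\rm (\ref{eq:beta})}.
\end{thm}

\begin{proof}
Fix $a$, $b$ and $s$, and then $m \geq \max(2a+2s,b)$. Shorten $C$ on a random
set $A_0$ of $k-m$ coordinates, to obtain a code $C'$ of length $n-k+m$. If
$A_0$ is independent then $C'$ has dimension $m$, and a set $A$ has the same
corank and nullity in $C'$ as $A_0 \cup A$ has in $C$.

For $i \leq m/2$, the mean of $q^{\text{nullity}}-1$ over the sets of $k-m+i$
columns of $C$ is $q^{i-m}(\beta_{m-i}+1)-1$, which tends to $q^{i-m}$. As in
Lemma \ref{lem:goppa}, $A_0$ is independent and (B2) holds for $C'$, except
with probability $O(mq^{-m/2})+o(1)$.

Let $z$ denote the proportion of zeros in a word of $C'$. For $i=0,1,2$, the
sum of $z^i$ over the nonzero words has mean $\beta_{m-i}+o(1)$. So the sum of
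$(z-1/q)^2$ has mean $o(1)$, and (B1) holds with probability $1-o(1)$. We apply
Theorem \ref{thm:code} to $C'$ and average over $A_0$. Then we let $m$, and
finally $s$, tend to infinity.
\end{proof}

In particular the proportion of information sets tends to $\eta_\infty$. For
$q=2$ this is the largest possible limit, by \cite[Theorem 1.2]{ASZ}, where a
similar reduction by shortening is used.

\begin{prop} \label{prop:RH}
Let $q \geq 7$. The condition of Theorem \ref{thm:long} holds for any sequence
of formally self-dual codes over $\F_q$, with $d \geq 2$ and $n \to \infty$,
for which all zeros of $P(T)$ lie on the circle $|T|=q^{-1/2}$.
\end{prop}

\begin{proof}
We use the following facts from \cite[Section 2]{Duu2}. The polynomial $P$ has
degree $2g$, with $P(1)=1$ and $P(T)=q^gT^{2g}P(1/qT)$, and
$d \leq q+P'(0)/P(0)$. Put $v=(qT+T^{-1})/(2\sqrt q)$ and
$V=(q+1)/(2\sqrt q)$. Then
\[
T^{-g}P(T)=\prod_{i=1}^g\frac{v-v_i}{V-v_i}, \qquad -1 \leq v_i \leq 1,
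\]
and $d \leq q-2\sqrt q\sum v_i$. Since $n=2(g+d-1)$, it follows that
$g \to \infty$, and that $\tau=-\sum v_i/g$ satisfies $-o(1) \leq \tau \leq 1$.

On the circle $|T|=q^{-1/2}$ we have $-1 \leq v \leq 1$ and
$|v-v_i| \leq 1-vv_i$. We bound the numerator by the inequality of the means,
and the denominator by the concavity of the logarithm:
\[
\frac1g\log|T^{-g}P(T)|
\leq \log(1+|\tau|)-\frac{1-\tau}{2}\log(V^2-1)-\tau\log(V+1).
\]
For $q \geq 7$ we have $V^2-1 \geq 9/7$ and $V+1>5/2$. For
$0 \leq \tau \leq 1$ the right hand side is therefore at most
\[
(0.04+0.75\,\tau)-0.125\,(1-\tau)-0.9\,\tau \leq -0.085.
\]
By continuity it is below $-0.08$ for all long codes in the sequence. So
$T^{-g}P(T) \to 0$ uniformly on the circle. The residue formula
(\ref{eq:res}) for the coefficients of $Z(T)$, with $\rho=q^{-1/2}$ and
$P(1/q)=q^{-g}$, gives $\beta_j \to q^j$.
\end{proof}

The proposition makes no claim about the existence of such sequences. For
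curves the restriction on $q$ is avoided by the inequalities $N_\nu \geq 0$ in
Lemma \ref{lem:mean}. We do not know whether it is needed for codes.

\end{document}
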